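# Monotonic Risk Relationships without Task Dependence: Rank-One Perturbations and an Outlier Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Under many distribution shifts, the in- and out-of-distribution errors of classifiers fall on a line that is offset from the diagonal after a change of axes. For isotropic Gaussian features, such an offset is known to indicate a shift that is correlated with the task. We ask whether this remains true for anisotropic features, and show that it does not. For ridge-regularized classifiers in high dimensions, we determine all task-independent covariance shifts with a monotonic risk relation. Apart from rescalings, they form a one-parameter family, given by the spectral measures of rank-one perturbations of the training covariance. For isotropic ground-truth coefficients, task-independent shifts reproduce a given line to arbitrary accuracy if and only if the elementary task-dependent shift with that line creates no outlier eigenvalue. We also show that a compact set of training eigenvalues forces every shift with a monotonic relation to be equivalent to the elementary one if and only if the set has zero length.

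## 1 Introduction

A common way to study a distribution shift is to train many models on one distribution and plot their errors on a second distribution against their errors on the first. The resulting plots are often very regular:

- Recht et al. (2019) found that classifiers evaluated on re-collected CIFAR-10 and ImageNet test sets lie close to a line away from the diagonal.
- Miller et al. (2021) found such lines, on probit axes, for many other shifts. Changes in sample size or regularization move a model along the line.
- Baek et al. (2022) found that the agreement rates of pairs of networks follow the same line.

It is natural to try to infer the type of the shift from the line. LeJeune, Liu, and Heckel (2024) give a basis for doing so. Consider isotropic Gaussian training features and a shift that introduces no new feature directions. They prove that the misclassification errors of all ridge-regularized linear classifiers asymptotically obey

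$$
\tan(\pi R_Q)=k\tan(\pi R_P), \tag{1}
$$

where $P$ is the training distribution and $Q$ the test distribution. On logarithmic axes this is a line with offset $\log k$, and it closely resembles the observed probit lines. In their model, $k\neq1$ requires the test covariance to be correlated with the ground-truth coefficients. They therefore suggest that natural shifts are task-dependent.

In this paper we ask when this inference is valid: *can a shift chosen without any knowledge of the task produce (1) with $k\ne 1$?*

First, we give an explicit example in which it does. The test covariance is a fixed rational function of the training covariance.

We then classify the task-independent shifts that have a monotonic relation (Theorem 2). Under each of them, independently trained classifiers have the same joint law of predicted and true labels as under a task-dependent shift that rescales a single direction. We call the latter a *stretch*.

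Next, we determine which values of $k$ occur (Theorem 3). The boundary is the point at which the stretch detaches an eigenvalue from the spectrum of the training covariance.

Finally, we consider arbitrary shifts. Every shift with a monotonic relation is equivalent to a stretch when the training eigenvalues lie in a compact set of zero length. Every compact set of positive length carries a counterexample (Theorem 4).

### 1.1 Prior Theoretical Work on Shifts with Exact Risk Relations

Miller et al. (2021) derive a probit line in a Gaussian mixture model whose covariance changes by a scalar factor. Mania and Sra (2020) obtain approximate lines from an assumption on the similarity of models. Tripuraneni et al. (2021) allow anisotropic task-independent shifts. They prove a linear relation for the squared error of ridgeless random feature regression as the width varies at a fixed sample size. Lee et al. (2023) and Baek et al. (2025) study lines of agreement rates, and Patil et al. (2024) study the optimal ridge penalty under general shifts.

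The closest work is that of LeJeune et al. (2024). For general covariances, their Theorem 15 reduces the existence of a monotonic relation to two identities between functions of an effective regularization parameter. They solve these identities when the training covariance is a projection. We solve them for task-independent shifts with any well-conditioned training spectrum, and for arbitrary shifts with spectra of zero length. To our knowledge, the nontrivial solutions and the threshold are new.

Our tools are classical. The map $W\mapsto W/(1+\tau W)$ is the Aronszajn–Krein formula for rank-one perturbations (see Simon, 2005, Ch. 11). The emergence of an outlier is a transition of the type found by Baik et al. (2005), in the additive form studied by Benaych-Georges and Nadakuditi (2011). The integrals of divided differences in Appendix A are modeled on double operator integrals (Birman and Solomyak, 2003).

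## 2 Two Shifts with the Same Risk Relation

For $D\in\{P,Q\}$, let $x\sim\mathcal N(0,\frac1d\Sigma_D)$ in $\mathbb R^d$, with $\Sigma_P$ invertible. Given a ground truth $\beta^*$, the misclassification error of $\beta$ is

$$
R_D(\beta)=\Pr(x^\top\beta^*\cdot x^\top\beta<0)=\frac1\pi\arccos\frac{\beta^{*\top}\Sigma_D\beta}{\sqrt{\beta^{*\top}\Sigma_D\beta^*\;\beta^\top\Sigma_D\beta}} .
$$

For $k>0$, let $u_k$ be the increasing bijection of $[0,1]$ with $\cot(\pi u_k(r))=k^{-1}\cot(\pi r)$. Then (1) reads $R_Q=u_k(R_P)$, which we call the *relation with slope $k$*.

**A task-dependent shift.** The *stretch* with slope $k$ is

$$
\Sigma^{(k)}=\Sigma_P+(k^{-2}-1)\frac{\Sigma_P\beta^*\beta^{*\top}\Sigma_P}{\beta^{*\top}\Sigma_P\beta^*}.
$$

Its effect is elementary.

**Proposition 1.** *If $\Sigma_Q=\Sigma^{(k)}$, then $R_Q(\beta)=u_k(R_P(\beta))$ for every $\beta\ne0$.*

*Proof.* Under $P$, write $x=Z^*e+x_\perp$, where $Z^*=x^\top\beta^*$ and $e=\Sigma_P\beta^*/(\beta^{*\top}\Sigma_P\beta^*)$. Then $x_\perp$ is independent of $Z^*$, and
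$$\cot(\pi R_P(\beta))=(e^\top\beta)\operatorname{sd}(Z^*)/\operatorname{sd}(x_\perp^\top\beta).$$
The stretch replaces $Z^*$ by $Z^*/k$ and leaves $x_\perp$ unchanged. ∎

**A task-independent shift.** Let the spectrum of $\Sigma_P$ follow the Marchenko–Pastur law with ratio $1/4$, which is supported on $[1/4,9/4]$. Set

$$
\Sigma_Q=\Sigma_P\,(I-5\Sigma_P+8\Sigma_P^2)^{-1}, \tag{2}
$$

and draw $\beta^*\sim\mathcal N(0,I)$ afterwards. This shift is far from a rescaling: the factors by which it multiplies the principal variances differ by a ratio of more than 100. Nevertheless, as $d\to\infty$, ridge-regularized classifiers satisfy

$$
\tan(\pi R_Q)=\sqrt2\,\tan(\pi R_P),
$$

regardless of the loss, sample size, and penalty strength. For instance, an error of 10% always becomes an error of about 13.7%.

For this spectrum, every slope with $7/9<k^2<3$ is attained by a similar formula. No slope with $k^2\notin[7/9,3]$ can even be approached by task-independent shifts. Moreover, $[7/9,3]$ is exactly the range in which $\Sigma^{(k)}$ has no outlier eigenvalue. Appendix D derives these claims from the results of the next section.

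## 3 Asymptotic Monotonic Relations for Task-Independent Shifts

### 3.1 Linear Model Framework

Let $(s_i,v_i)$ be orthonormal eigenpairs of $\Sigma_P$. For $b\ge0$, put $\beta_b=\Sigma_P(\Sigma_P+bI)^{-1}\beta^*$.

**Assumption A (Setup).**

- **(A1) Boundedness.** The $s_i$ lie in a fixed nondegenerate compact interval $J\subset(0,\infty)$. Their empirical distribution converges to a law $\nu$ with support $E$. The norm $\|\Sigma_Q\|$ is bounded, and $\|\beta^*\|^2/d$ has a positive finite limit.
- **(A2) Limits.** For $D\in\{P,Q\}$ and $b\geq0$, the limits
$$
\Gamma_D(b)=\lim\tfrac1d\beta^{*\top}\Sigma_D\beta_b,\qquad
\Lambda_D(b)=\lim\tfrac1d\beta_b^\top\Sigma_D\beta_b,\qquad
\Theta_D(b)=\lim\tfrac1d\operatorname{tr}[\Sigma_D\Sigma_P(\Sigma_P+bI)^{-2}]
$$
exist. The numbers $\Omega_D:=\Gamma_D(0)=\Lambda_D(0)$ and $\Theta_D(0)$ are positive.

We describe a covariance by how it weights the training eigenvalues:

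$$
V_D=\lim_{d\to\infty}\frac1d\sum_{i}s_i\,(v_i^\top\Sigma_Dv_i)\,\delta_{s_i},
\qquad
W_D(z)=\int\frac{dV_D(s)}{s-z}.
$$

The weak limit exists because $\Theta_D(b)=W_D'(-b)$ determines every subsequential limit. We have $dV_P=s^2d\nu$ and $V_Q\le CV_P$ for some constant $C$. We do not assume that $\Sigma_P$ and $\Sigma_Q$ commute.

**Assumption B (Task independence).** The covariances are deterministic, and $\beta^*=f(\Sigma_P)^{1/2}\zeta$. Here $f\in C^1(J)$ is positive, and the entries of $\zeta$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one.

Statements under Assumption B hold almost surely in $\beta^*$. The choice $f\equiv1$ gives isotropic coefficients, and $f(s)=s^r$ gives a source condition. When $\Sigma_P=I$, Assumption B implies task independence in the sense of LeJeune et al. (2024).

### 3.2 Asymptotic Estimation with Ridge Regularization

We study the estimators

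$$
\widehat\beta=\arg\min_\beta\sum_{i=1}^n\ell(y_i,x_i^\top\beta)+\frac\lambda2\|\beta\|^2,\qquad n/d\to\phi\in(0,\infty),\quad\lambda>0,
$$

where $x_i\sim P$ and $y_i$ is a possibly noisy function of $x_i^\top\beta^*$.

Call a sequence of estimators *ridge-type*, with parameters $a\in\mathbb R$ and $b,c>0$, if the following holds. For all deterministic vectors $p$ with $\|p\|=O(\sqrt d)$ and matrices $M\succeq0$ with $\|M\|=O(1)$,

$$
\tfrac1dp^\top(\widehat\beta-a\beta_b)\to0,\qquad
\tfrac1d\widehat\beta^\top M\widehat\beta-\tfrac{a^2}d\beta_b^\top M\beta_b-\tfrac cd\operatorname{tr}[M\Sigma_P(\Sigma_P+bI)^{-2}]\to0 \tag{3}
$$

in probability, conditionally on $\beta^*$. The estimators above are ridge-type for the convex losses and labeling rules in Assumptions A2 and A4 of LeJeune et al. (2024). This is their Corollary 10, which rests on Loureiro et al. (2021).

From now on $R_D$ denotes the limiting risk of a ridge-type estimator, so that

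$$
\cos(\pi R_D)=\frac{a\,\Gamma_D(b)}{\sqrt{\Omega_D\,(a^2\Lambda_D(b)+c\,\Theta_D(b))}}. \tag{4}
$$

A shift has a *monotonic relation* if there is one nondecreasing function $u$ with $R_Q=u(R_P)$ for all ridge-type estimators. Our proofs of necessity use only the *least-squares classifiers*, for which $\ell(y,z)=\frac12(y-z)^2$ and $y_i=\operatorname{sign}(x_i^\top\beta^*)$. It suffices to let $(\phi,\lambda)$ range over any nonempty open set.

### 3.3 Main Results

We write $\propto$ for equality up to a positive constant.

**Theorem 2 (Classification).** *Under Assumptions A and B, a monotonic relation exists if and only if one of the following holds:*

*(a) $V_Q\propto V_P$.*

*(b) The function $1/f$ agrees on $E$ with an affine function, and for some real $\tau\ne0$,*
$$
W_Q\propto\frac{W_P}{1+\tau W_P}. \tag{5}
$$

*The relation then has slope $k$, where $k^2=\Theta_Q(0)\,\Omega_P/\Omega_Q$. In case (a), $k=1$. In case (b) with $f\equiv1$, $k^{-2}=1+\tau W_P(0)$.*

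*Moreover, suppose the relation exists, and let $\widehat\beta_1,\dots,\widehat\beta_N$ be independently trained ridge-type estimators with $a_i\neq0$. Then the signs of $(x^\top\beta^*,x^\top\widehat\beta_1,\dots,x^\top\widehat\beta_N)$ have the same limiting joint law under $\Sigma_Q$ as under $\Sigma^{(k)}$.*

The last statement shows that agreement rates and errors of majority votes also fail to distinguish the two shifts.

When $f\equiv1$, there is a geometric reason for (5). With $T_D=\Omega_D/\Gamma_D-1$ and $w=c/a^2$, equation (4) becomes

$$
\tan^2(\pi R_D)=T_D(b)+(w-b)\,T_D'(b). \tag{6}
$$

In these coordinates, every estimator lies on a tangent to the plane curve $b\mapsto(T_P(b),T_Q(b))$. The tangents sweep out a region unless the curve is straight. Straightness means $T_Q=k^2T_P$, which is (5). For general $f$, the main work is to show that there are no nontrivial solutions unless $1/f$ is affine.

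The right side of (5) is always the transform of a positive measure. That measure need not come from a covariance, because $V_Q$ can only place mass where the training covariance has eigenvalues. This restricts the slope. Define

$$
\Delta(k)=\inf_{Q}\ \sup_{\widehat\beta}\ |R_Q-u_k(R_P)|.
$$

The infimum runs over all shifts satisfying Assumptions A and B, and the supremum over ridge-type estimators.

**Theorem 3 (Outlier threshold).** *Fix $\Sigma_P$ as in (A1), and let $f\equiv1$. For $k>0$, set $\tau=(k^{-2}-1)/W_P(0)$.*

*(a) Some task-independent shift has the relation with slope $k$ if and only if*
$$\inf_{\operatorname{Im}z>0}|1+\tau W_P(z)|>0.$$
*If in addition $W_P$ extends continuously from above to the real axis, one such shift is*
$$
\Sigma_Q=\Sigma_Ph(\Sigma_P),\qquad h(s)=|1+\tau W_P(s+i0)|^{-2}.
$$

*(b) $\Delta(k)=0$ if and only if $1+\tau W_P$ has no zero in $\mathbb R\setminus E$.*

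*(c) Suppose that $\max_i\operatorname{dist}(s_i,E)\to0$. Then these zeros are almost surely exactly the limit points outside $E$ of the eigenvalues of $\Sigma^{(k)}$. Hence $\Delta(k)>0$ if and only if the stretch creates an outlier.*

If $E=[s_-,s_+]$ is an interval, then $W_P$ maps $\mathbb R\setminus E$ onto $(W_P(s_+),0)\cup(0,W_P(s_-))$. The edge values are limits from outside $E$ and may be infinite. Therefore

$$
\Delta(k)=0\iff 1-\frac{W_P(0)}{W_P(s_-)}\le k^{-2}\le1+\frac{W_P(0)}{|W_P(s_+)|}. \tag{7}
$$

### 3.4 Settings without Task-Independent Offsets

The theorems identify two situations in which an exact offset line does imply task dependence.

The first concerns the coefficients. Suppose $f(s)=s^r$ with $r\notin\{0,-1\}$, and $E$ has at least three points. Then $1/f$ is not affine on $E$, so the only possible task-independent relation is $R_Q=R_P$.

The second concerns the edges of the spectrum. Let $f\equiv1$, and suppose $\int|s-s_0|^{-1}d\nu(s)=\infty$ for both $s_0=\min E$ and $s_0=\max E$. Then $W_P$ takes every nonzero real value off $E$, so $\Delta(k)>0$ for all $k\neq1$. This covers every finitely supported $\nu$, and explains why the phenomenon is absent for isotropic features.

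As another example, take stationary features on a periodic grid with a positive $C^2$ spectral density. In one and two spatial dimensions both edge integrals diverge. In three or more dimensions they converge if the extrema of the density are nondegenerate, and (7) is then an interval with $k=1$ in its interior.

## 4 Monotonic Relations for Arbitrary Shifts

We now drop Assumption B, so that $\Sigma_Q$ may depend on $\beta^*$ in any way. Call two shifts *equivalent* if their functions $\Gamma_Q,\Lambda_Q,\Theta_Q$ agree up to a common positive factor. Every ridge-type estimator then has the same limiting law of $(x^\top\beta^*,x^\top\widehat\beta)$ under both shifts, up to one global scale. This is stronger than having the same law of signs.

**Theorem 4 (Zero length forces a stretch).** *Let $K\subset(0,\infty)$ be compact.*

*(a) Suppose that $K$ has Lebesgue measure zero and contains all eigenvalues of $\Sigma_P$. Under Assumption A, a shift has a monotonic relation if and only if it is equivalent to a stretch.*

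*(b) Suppose that $K$ has positive Lebesgue measure. Then there are training covariances with eigenvalues in $K$, and a task-independent shift, such that the shift has a monotonic relation but is not equivalent to any stretch.*

Length enters through complex analysis. For a set of zero length, a monotonic relation makes $\Gamma_Q(-z)/\Gamma_P(-z)$ a bounded holomorphic function on $\mathbb C\setminus K$. By Painlevé's theorem, such a function is constant.

## 5 Conclusion

We studied whether a monotonic risk relation reveals that a shift depends on the task. For isotropic coefficients, it separates the shift from all task-independent shifts precisely when the corresponding stretch produces an outlier eigenvalue. Below that threshold, reweighting the principal components produces the same line to arbitrary accuracy, and often exactly.

Our results concern limiting risks for Gaussian features with a well-conditioned training covariance. We prove that $\Delta(k)$ is positive beyond the threshold, but do not estimate its size. We also do not classify task-dependent shifts for spectra of positive length.

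## Appendix A Proof of Theorem 2

The proof has five steps.

1. *Attainable parameters.* Least-squares classifiers realize an open set of parameters.
2. *A criterion.* A monotonic relation is equivalent to two functional identities.
3. *Necessity.* Under Assumption B, the identities force the integral of a square to vanish.
4. *Sufficiency.* The shifts in (a) and (b) satisfy the identities.
5. *Joint predictions.* We compare covariances with those under the stretch.

The first two steps use only Assumption A.

### A.1 Step 1: Attainable Parameters

We use the following consequence of Han and Xu (2023, Theorem 2.2 and equation (2.2)). Take the squared loss and labels $y=\alpha x^\top\beta^*+\sigma\xi$, with independent standard Gaussian noise $\xi$ and $\sigma>0$. Then the estimator is ridge-type with $a=\alpha$, and $(b,c)$ is the unique positive solution of

$$
\lambda=b\Big(\phi-\int\frac{s\,d\nu(s)}{s+b}\Big),\qquad
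\phi c=\sigma^2+\alpha^2\big(\Omega_P-2\Gamma_P(b)+\Lambda_P(b)\big)+c\,\Theta_P(b). \tag{8}
$$

**Lemma 5.** *Least-squares classifiers are ridge-type with $a>0$. As $(\phi,\lambda)$ ranges over a nonempty open subset of $(0,\infty)^2$, the pair $(b,w)=(b,c/a^2)$ ranges over a nonempty open set.*

*Proof.* Let $X$ be the design matrix and $Z=X\beta^*$. As in Proposition 1, $X=Ze^\top+X_\perp$, where $X_\perp$ has i.i.d. centered Gaussian rows and is independent of $Z$. Write $y=\operatorname{sign}(Z)=\alpha_nZ+y_\perp$ with $y_\perp\perp Z$. By the law of large numbers,
$$\alpha_n\to\alpha=\sqrt{2/(\pi\Omega_P)},\qquad \|y_\perp\|^2/n\to\sigma^2=1-2/\pi.$$

Draw $\xi\sim\mathcal N(0,I_n)$ independently. Choose an orthogonal matrix $O$, depending only on $(Z,\xi)$, that fixes $Z$ and turns $y_\perp$ into the direction of the component of $\xi$ orthogonal to $Z$. Given $(Z,\xi)$, the matrices $O^\top X$ and $X$ have the same law. Hence $\widehat\beta(X,Oy)=\widehat\beta(O^\top X,y)$ has the law of $\widehat\beta(X,y)$.

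Furthermore, $\|Oy-\alpha Z-\sigma\xi\|=o(\sqrt n)$ in probability, and $\|(X^\top X+\lambda I)^{-1}X^\top\|\le1/(2\sqrt\lambda)$. So $\widehat\beta(X,Oy)$ is within $o(\sqrt d)$ of the estimator trained on the linear labels, and (3) and (8) carry over.

Equation (8) expresses $(\phi,\lambda)$ as a continuous function of $(b,w)\in(0,\infty)^2$. The attained pairs form the preimage of an open set under this function. ∎

### A.2 Step 2: A Criterion

Where $\Gamma_D\ne0$, define

$$
A_D=\frac{\Omega_D\Lambda_D}{\Gamma_D^2}-1,\qquad B_D=\frac{\Omega_D\Theta_D}{\Gamma_D^2}.
$$

For $a\ne0$, equation (4) gives $\tan^2(\pi R_D)=A_D(b)+wB_D(b)$. The next lemma is a version of Theorem 15 of LeJeune et al. (2024). Our proof uses only attainable parameters and assumes no regularity of the relation.

**Lemma 6.** *The following are equivalent.*

*(i) A monotonic relation exists.*

*(ii) $R_Q$ is a function of $R_P$ on the least-squares classifiers with $(\phi,\lambda)$ in some nonempty open set.*

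*(iii) On $[0,\infty)$ we have $\Gamma_Q>0$, $A_Q=k^2A_P$, and $B_Q=k^2B_P$, for some $k>0$.*

*In this case $R_Q=u_k(R_P)$ and $k^2=\Theta_Q(0)\Omega_P/\Omega_Q$.*

*Proof.* Clearly (i) implies (ii). Under (iii), $\cot(\pi R_D)=a/\sqrt{a^2A_D+cB_D}$ for both distributions, so $R_Q=u_k(R_P)$. The value of $k$ follows by setting $b=0$, since $\Theta_P(0)=1$.

Assume (ii). The functions in (A2) are limits of uniformly bounded holomorphic functions on $\operatorname{Re}b>-\frac12\min J$. They are therefore analytic there, by Vitali's theorem. On $[0,\infty)$, the functions $\Gamma_P,\Theta_P,\Theta_Q$ are positive. The zeros of $\Gamma_Q$ are isolated because $\Gamma_Q(0)>0$.

By Lemma 5, there is an open rectangle of attained pairs $(b,w)$ on which $\Gamma_Q(b)\ne0$. On it $R_P<1/2$, so for some function $\tilde u$,

$$
A_Q(b)+wB_Q(b)=\tilde u\big(A_P(b)+wB_P(b)\big).
$$

For each $b$, this says that $\tilde u$ is affine, with slope $B_Q(b)/B_P(b)>0$, on an open interval. The intervals for nearby values of $b$ overlap. Hence the slope and intercept do not depend on $b$, which gives $B_Q=k^2B_P$ and $A_Q=k^2A_P+C_0$ on an interval.

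After clearing denominators, both identities extend analytically to $[0,\infty)$. The first becomes

$$
\Omega_Q\Theta_Q\Gamma_P^2=k^2\,\Omega_P\Theta_P\Gamma_Q^2. \tag{9}
$$

Thus $\Gamma_Q$ has no zero on $[0,\infty)$ and is positive there. Finally, $A_P(0)=A_Q(0)=0$ gives $C_0=0$. ∎

### A.3 Step 3: Necessity

Now impose Assumption B. Let $dm_D=f\,dV_D$ and $G_D(z)=\int(s-z)^{-1}dm_D(s)$. The function $G_D$ has no zeros in $\mathbb C\setminus J$.

For deterministic $M$ of bounded norm, $\frac1d(\zeta^\top M\zeta-\operatorname{tr}M)\to0$ almost surely. This follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the Borel–Cantelli lemma. Consequently $\Gamma_D(b)=G_D(-b)$, and

$$
\Lambda_D(b,b'):=\lim\tfrac1d\beta_b^\top\Sigma_D\beta_{b'}=\int\frac{s\,dm_D(s)}{(s+b)(s+b')}=\frac{b\Gamma_D(b)-b'\Gamma_D(b')}{b-b'}. \tag{10}
$$

By equicontinuity, these limits hold simultaneously for all $b,b'\geq0$.

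In particular $\Lambda_D=(b\Gamma_D)'$. With $T_D=\Omega_D/\Gamma_D-1$, this gives $A_D=T_D-bT_D'$. If $f\equiv1$, then also $\Theta_D=-\Gamma_D'$ and $B_D=T_D'$, which proves (6). For general $f$,

$$
A_Q=k^2A_P\iff T_Q-k^2T_P\text{ is a constant multiple of }b. \tag{11}
$$

Since $T_D(0)=0$, this is the same as requiring $T_Q-k^2T_P$ to be affine.

Put $\rho=k^2\Omega_P/\Omega_Q$. By Lemma 6 and analytic continuation, a monotonic relation exists if and only if there are $\rho>0$ and a real affine function $L(z)=L_0+L_1z$ such that

$$
\frac1{G_Q}=\frac\rho{G_P}+L,\qquad\frac{W_Q'}{G_Q^2}=\rho\,\frac{W_P'}{G_P^2}\qquad\text{on }\mathbb C\setminus J. \tag{12}
$$

Assume (12). Replacing $\Sigma_Q$ by $\rho\Sigma_Q$ changes no risk, so we may take $\rho=1$.

For $\chi\in C^1(J)$, let $\chi[s,t]=(\chi(s)-\chi(t))/(s-t)$, with $\chi[s,s]=\chi'(s)$. Let $r_z(s)=1/(s-z)$, so that $r_z[s,t]=-r_z(s)r_z(t)$. The span of $\{r_z:z<0\}$ is dense in $C^1(J)$. Indeed, the expansion of $r_z$ as $z\to-\infty$ shows successively that $1,s,s^2,\dots$ lie in its closure.

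*The first identity.* It reads $G_Q-G_P=-LG_PG_Q$. Since $Lr_z=L(z)r_z+L_1$, this is the case $\chi=r_z$ of

$$
\int\chi\,dm_Q-\int\chi\,dm_P=\iint(L\chi)[s,t]\,dm_P(s)\,dm_Q(t). \tag{13}
$$

By density, (13) holds for all $\chi\in C^1(J)$.

*The second identity.* Multiply it by $G_PG_Q$, and use $G_P/G_Q=1+LG_P$ and $G_Q/G_P=1-LG_Q$. This gives

$$
0=W_Q'-W_P'+L\,(G_PW_Q'+G_QW_P').
$$

Fix $z<0$, and write $r=r_z$ and $\psi=1/f$, so that $W_D'(z)=\int\psi r^2dm_D$. Applying (13) to $\chi=\psi r^2$ yields

$$
0=\iint\Big\{(L\psi r^2)[s,t]+L(z)\,r(s)r(t)\big(\psi(s)r(s)+\psi(t)r(t)\big)\Big\}\,dm_P(s)\,dm_Q(t).
$$

Because $L$ is affine, $L(s)(t-z)+L(z)(s-t)=L(t)(s-z)$. For $s\neq t$, the coefficient of $\psi(s)$ in the braces is therefore $L(t)r(s)r(t)/(s-t)$. By symmetry, the coefficient of $\psi(t)$ is $-L(s)r(s)r(t)/(s-t)$. The braces thus equal

$$
\frac{L(t)\psi(s)-L(s)\psi(t)}{s-t}\,r(s)r(t)=\psi(s)\psi(t)\,(Lf)[s,t]\;r[s,t].
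$$

The last expression is also valid for $s=t$, by continuity. Since $\psi\,dm_D=dV_D$, we obtain

$$
\iint(Lf)[s,t]\;r_z[s,t]\,dV_P(s)\,dV_Q(t)=0\qquad\text{for all }z<0.
$$

By density we may replace $r_z$ by $Lf$, and so

$$
\iint\big((Lf)[s,t]\big)^2\,dV_P(s)\,dV_Q(t)=0 .
$$

Fix $t\in\operatorname{supp}V_Q\subseteq E$. By continuity, $(Lf)[s,t]=0$ for all $s\in E$. Hence $Lf$ equals a constant $\theta$ on $E$, and $(Lf)'(t)=0$.

If $\theta=0$, then $L(t)=0$ and $L_1f(t)=0$. So $L\equiv0$ and $G_Q=G_P$, which is case (a).

If $\theta\ne0$, then $1/f=L/\theta$ on $E$, and
$$\theta W_D(z)=\int \frac{L(s)\,dm_D(s)}{s-z}=L(z)G_D(z)+L_1m_D(J).$$
Put $\eta=1-L_1m_P(J)$. The identity $(1+LG_P)(1-LG_Q)=1$ becomes

$$
(\eta+\theta W_P)\big(1+L_1m_Q(J)-\theta W_Q\big)=1 .
$$

Letting $z\to\infty$ shows that $\eta\ne0$ and $1+L_1m_Q(J)=1/\eta$. Solving for $W_Q$ gives $W_Q=\eta^{-2}W_P/(1+\tau W_P)$ with $\tau=\theta/\eta$. This is case (b).

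### A.4 Step 4: Sufficiency

In case (a), equation (4) gives $R_Q=R_P$.

In case (b), rescale $\Sigma_Q$ so that $W_Q=SW_P$, where $S=1/(1+\tau W_P)=1-\tau W_Q$. These two formulas show that $S$ is finite and nonzero off $E$, including at infinity.

Let $\psi$ now denote an affine function that equals $1/f$ on $E$. Let $z_0\notin E$ be its zero, with $z_0=\infty$ if $\psi$ is constant, and put $S_0=S(z_0)$. The difference $W_D-\psi G_D$ is constant, and evaluating it at $z_0$ gives

$$
\psi G_D=W_D-W_D(z_0).
$$

From $W_Q=W_P/(1+\tau W_P)$ we obtain
$$W_Q-W_Q(z_0)=S_0S\,(W_P-W_P(z_0)),\qquad W_Q'=S^2W_P'.$$
Hence $G_Q=S_0SG_P$. Also, $1/S=1/S_0+\tau\psi G_P$. Therefore

$$
\frac1{G_Q}=\frac{S_0^{-2}}{G_P}+\frac{\tau\psi}{S_0},\qquad\frac{W_Q'}{G_Q^2}=S_0^{-2}\,\frac{W_P'}{G_P^2},
$$

which is (12). If $f\equiv1$, then $\rho=S_0=1$ and $k^2=\Omega_Q/\Omega_P=S(0)$, as claimed.

### A.5 Step 5: Joint Predictions

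The first limit in (3) holds for every deterministic sequence $p$. It therefore also holds for a random $p$ of norm $O(\sqrt d)$ in probability that is independent of the estimator. Applying it twice gives $\frac1d\widehat\beta_i^\top\Sigma_D\widehat\beta_j\to a_ia_j\Lambda_D(b_i,b_j)$ for $i\ne j$.

For $x\sim D$, define

$$
Y=\frac{x^\top\beta^*}{\sqrt{\Omega_D}},\qquad \varepsilon_i=\frac{\sqrt{\Omega_D}\;x^\top\widehat\beta_i}{a_i\Gamma_D(b_i)}-Y .
$$

Since $\Gamma_D>0$, the sign of $x^\top\widehat\beta_i$ is that of $a_i(Y+\varepsilon_i)$. Given the training data, $(Y,\varepsilon)$ is Gaussian. In the limit, $Y$ is standard and independent of $\varepsilon$. By (10),

$$
\operatorname{Var}\varepsilon_i=A_D(b_i)+w_iB_D(b_i),\qquad
\operatorname{Cov}(\varepsilon_i,\varepsilon_j)=\frac{b_iT_D(b_j)-b_jT_D(b_i)}{b_i-b_j}\quad(i\ne j),
$$

where the last expression means $A_D(b_i)$ if $b_i=b_j$.

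Adding a multiple of $b$ to $T_D$ does not change the last expression. By Lemma 6 and (11), the covariance of $\varepsilon$ under $Q$ is thus $k^2$ times its covariance under $P$.

Passing from $P$ to $Q$ therefore replaces $(Y,Y+\varepsilon_i)_i$ by $(Y,Y+k\varepsilon_i)_i$ in law. The stretch replaces it by $(Y/k,Y/k+\varepsilon_i)_i$, which has the same signs. All coordinates have positive limiting variance, so the orthant probabilities converge. ∎

## Appendix B Proof of Theorem 3

Let $W_\tau=W_P/(1+\tau W_P)$. On the upper half-plane,

$$
\operatorname{Im}W_\tau=\frac{\operatorname{Im}W_P}{|1+\tau W_P|^2}>0, \tag{14}
$$

and $-zW_\tau(z)\to V_P(J)$ as $z\to\infty$. So $W_\tau$ is the Stieltjes transform of a finite positive measure $V_\tau$. By Theorem 2, a task-independent shift has the relation with slope $k$ if and only if $V_Q\propto V_\tau$.

### B.1 Exact Relations

The measures that occur as $V_Q$ are exactly the nonzero measures $hV_P$ with $h\geq0$ bounded. We noted the necessity of this in Section 3.1. For continuous $h$, the covariance $\Sigma_Q=\Sigma_Ph(\Sigma_P)$ has $V_Q=hV_P$. For general $h$, take uniformly bounded continuous $h_j\ge0$ with $h_j\to h$ in $L^1(V_P)$. Then use $\Sigma_Ph_{j(d)}(\Sigma_P)$, with $j(d)\to\infty$ sufficiently slowly.

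The slope $k$ is therefore attained if and only if $V_\tau\le CV_P$ for some $C$. This is equivalent to $\operatorname{Im}W_\tau\le C\operatorname{Im}W_P$ on the upper half-plane. One direction follows by integrating the Poisson kernel, and the other by Stieltjes inversion. By (14), the inequality says that $|1+\tau W_P|^2\ge1/C$.

If this holds and $W_P$ extends continuously to the real axis, then so does $W_\tau$. The two measures then have densities $\pi^{-1}\operatorname{Im}W_P(s+i0)$ and $\pi^{-1}\operatorname{Im}W_\tau(s+i0)$, and (14) gives the formula for $h$. This proves (a).

### B.2 Approximate Relations

For any nonzero finite positive measure $V$ on $E$, define

$$
\Gamma_V(b)=\int\frac{dV}{s+b},\qquad\Lambda_V(b)=\int\frac{s\,dV}{(s+b)^2},\qquad\Theta_V(b)=\int\frac{dV}{(s+b)^2},\qquad \Omega_V=\Gamma_V(0).
$$

Define $R_V$ by (4) and $T_V=\Omega_V/\Gamma_V-1$. Then (6) holds for $V$, the risk $R_V$ is invariant under rescaling $V$, and $R_{V_Q}=R_Q$. Rearranging the definition of $T_V$ shows that

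$$
T_V=k^2T_P\iff\frac1{\Gamma_V}\propto\frac1{\Gamma_P}+\tau\iff V\propto V_\tau. \tag{15}
$$

We claim that $V_j\to V$ weakly implies $R_{V_j}\to R_V$ uniformly in $(a,b,c)$. Multiply the three integrands by $1+b$, $(1+b)^2$, and $(1+b)^2$, respectively. They become Lipschitz on $J$ and bounded above and away from zero, uniformly in $b\geq0$. Hence the ratios $\Gamma_{V_j}/\Gamma_V$, $\Lambda_{V_j}/\Lambda_V$, and $\Theta_{V_j}/\Theta_V$ tend to one uniformly. The claim follows from (4) and the uniform continuity of $\arccos$.

Suppose that $1+\tau W_P$ has no zero in $\mathbb R\setminus E$. Then $W_\tau$ is analytic and real there, so $V_\tau$ is supported on $E$. By (6) and (15), $R_{V_\tau}=u_k(R_P)$.

Every point mass on $E=\operatorname{supp}V_P$ is a weak limit of measures $hV_P$ with $h\geq0$ continuous, as one sees by taking normalized bump functions. The same therefore holds for $V_\tau$. Each of these measures comes from a task-independent shift, so the claim gives $\Delta(k)=0$.

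Conversely, suppose that $\Delta(k)=0$, and take shifts $Q_j$ approaching the infimum. Normalize the $V_{Q_j}$ to be probability measures, and pass to a weakly convergent subsequence with limit $V$ on $E$. Then $R_V=u_k(R_P)$ for all least-squares classifiers.

By Lemma 5, we may compare the coefficients of $w$ in (6). This gives $T_V'=k^2T_P'$ on an interval. Analyticity and $T_V(0)=T_P(0)=0$ give $T_V=k^2T_P$, so $V\propto V_\tau$ by (15). Thus $W_\tau$ is holomorphic off $E$. A zero of $1+\tau W_P$ off $E$ would be a pole of $W_\tau$, so there is none. This proves (b).

### B.3 Outliers

Write $\Sigma^{(k)}=\Sigma_P+\tau_dpp^\top$, where $p=\Sigma_P\beta^*/\sqrt d$ and $\tau_d\to\tau$ almost surely. Then

$$
\det(\Sigma^{(k)}-zI)=\det(\Sigma_P-zI)\,\big(1+\tau_d\,p^\top(\Sigma_P-zI)^{-1}p\big).
$$

On each compact subset of $\mathbb C\setminus E$, the first factor eventually has no zeros. By the Hanson–Wright inequality and Vitali's theorem, the second factor converges almost surely to $1+\tau W_P$, locally uniformly on $\mathbb C\setminus E$. This limit is not identically zero, and Hurwitz's theorem proves (c). ∎

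## Appendix C Proof of Theorem 4

We use three classical facts. The Hardy spaces $H^p$ are transferred from the disc to the upper half-plane by a conformal map.

- A holomorphic function with nonnegative imaginary part lies in $H^p$ for every $p<1$ (Duren, 1970, Theorem 3.2).
- A function in $H^p$, $p>0$, with essentially bounded boundary values is bounded (Duren, 1970, Theorem 2.11).
- If $K\subset\mathbb R$ is compact and has zero length, then every bounded holomorphic function on $\mathbb C\setminus K$ is constant (Painlevé's theorem; see Garnett, 1972).

### C.1 Sets of Zero Length

A shift equivalent to a stretch has a monotonic relation, by Proposition 1 and (4). Conversely, assume a monotonic relation. By Lemma 6 it has some slope $k$.

By the Cauchy–Schwarz inequality, the signed measures

$$
\frac1d\sum_is_i\,(\beta^{*\top}\Sigma_Dv_i)(v_i^\top\beta^*)\,\delta_{s_i}
$$

have bounded total variation. Let $m_D$ be a subsequential weak limit, and let $G_D$ be its Stieltjes transform. Then $m_D$ is supported on $K$, $\Gamma_D(b)=G_D(-b)$, and $m_P$ is positive and nonzero.

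The function $H=G_Q/G_P$ is meromorphic on the connected set $\mathbb C\setminus K$, and any poles are real. Continuing (9) analytically gives

$$
H^2=\frac{\Omega_Q}{k^2\Omega_P}\,\frac{W_Q'}{W_P'} .
$$

For real $z\notin K$ the kernel $(s-z)^{-2}$ is positive. So $V_Q\le CV_P$ implies $0<W_Q'(z)/W_P'(z)\le C$. Thus $H$ has no poles and is bounded on $\mathbb R\setminus K$, which is almost all of $\mathbb R$.

On the upper half-plane, $G_Q$ is a difference of two functions with nonnegative imaginary part, and $-1/G_P$ has positive imaginary part. By the first fact and the Cauchy–Schwarz inequality, $H$ belongs to the Hardy space of exponent $1/4$. By the second fact it is bounded on the upper half-plane, and by symmetry it is bounded on $\mathbb C\setminus K$. By the third fact it is constant, equal to $H(0)=\Omega_Q/\Omega_P$.

Set $\kappa=k^2\Omega_Q/\Omega_P$. Lemma 6(iii) now gives

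$$
\Gamma_Q=\kappa k^{-2}\Gamma_P,\qquad\Lambda_Q=\kappa\Big(\Lambda_P+(k^{-2}-1)\frac{\Gamma_P^2}{\Omega_P}\Big),\qquad\Theta_Q=\kappa\,\Theta_P .
$$

Substituting $\kappa\Sigma^{(k)}$ into (A2) gives the same three functions. This proves (a).

### C.2 Sets of Positive Length

We use the extremal function for the analytic capacity of a subset of the line (Pommerenke, 1960):

$$
F(z)=\tanh\Big(\frac14\int_K\frac{ds}{s-z}\Big).
$$

For $\operatorname{Im}z>0$, the argument of $\tanh$ has imaginary part in $(0,\pi/4)$. Hence $|F|<1$ and $\operatorname{Im}F>0$ there. Also, $F$ is analytic and real on $\mathbb R\setminus K$, and $F(z)=O(1/z)$ at infinity. So $F$ is the Stieltjes transform of a nonzero finite positive measure $V$ on $K$.

Let $\nu$ be the probability measure proportional to $s^{-2}dV$, and take its quantiles as the eigenvalues of $\Sigma_P$. Then $W_P\propto F$ is bounded. By Theorem 3(a), every $k\ne1$ close enough to $1$ is attained by a task-independent shift with $f\equiv1$. For this shift, $\Gamma_Q(b)/\Gamma_P(b)\propto1/(1+\tau W_P(-b))$ is not constant. For a stretch this ratio is constant, which proves (b). ∎

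## Appendix D Details on the Marchenko–Pastur Example

Let $\nu$ be the Marchenko–Pastur law with mean one and ratio $q\in(0,1)$, whose edges are $s_\pm=(1\pm\sqrt q)^2$. Assume that $\Sigma_P$ itself has no outliers. The function $g(z)=\int s\,(z-s)^{-1}d\nu(s)$ satisfies the standard equation

$$
qg^2+(1+q-z)g+1=0 .
$$

It extends continuously from above to the real axis, with $g(s_\pm)=\pm q^{-1/2}$.

We have $W_P(z)=1-zg(z)$, so $W_P(0)=1$ and $\tau=k^{-2}-1$. Condition (7) becomes

$$
1-\frac{\sqrt q}{(1+\sqrt q)^2}\le k^2\le1+\frac{\sqrt q}{(1-\sqrt q)^2}.
$$

Suppose both inequalities are strict. Then $1+\tau W_P$ has no zero on $\mathbb R\setminus(s_-,s_+)$. It has none on $(s_-,s_+)$ or in the upper half-plane either, because $\operatorname{Im}W_P>0$ there. It tends to $1$ at infinity, so Theorem 3(a) applies.

For $s\in E$, the roots of the quadratic are $g(s+i0)$ and its conjugate. Hence $|g|^2=1/q$ and $2\operatorname{Re}g=(s-1-q)/q$, and

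$$
\frac1{h(s)}=|1+\tau-\tau sg|^2=(1+\tau)^2+\frac\tau q\big((1+\tau)(1+q)s-s^2\big).
$$

For $q=1/4$, the range of slopes is $7/9\le k^2\le3$. Taking $k^2=2$ gives $\tau=-1/2$ and $1/h(s)=(1-5s+8s^2)/4$ on $E$. This is (2) up to scale.
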